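# A short proof of Ring's theorem on total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ring proved that, on an interval, the solution of a total variation-regularized least-squares problem has derivative zero almost everywhere, provided that no function of bounded variation satisfies the unregularized normal equation on a set of positive measure. We prove this by freezing the solution on a short interval. No Lagrange multiplier is needed. For the anisotropic ($\ell^1$) total variation on a bounded planar domain, and under the same condition on the data, a similar comparison shows that at almost every point one of the two partial derivatives vanishes.

**Mathematics Subject Classification.** 26A45, 26B30, 47A52, 49N45.

## 1. Introduction

Total variation regularization, introduced by Rudin, Osher and Fatemi [13], tends to produce solutions with flat parts. For analyses of this effect see Nikolova [11], Ring [12], Briani, Chambolle, Novaga and Orlandi [4], and Jalalzai [9]. We are concerned with Ring's result for the problem

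$$\min_u\ \tfrac12\|Ku-z\|_Y^2+\alpha|\nabla u|(\Omega), \tag{1.1}$$

where $K$ is a bounded linear operator from $L^p(\Omega)$ into a Banach space $Y$ with strictly convex dual.

Let $\bar u$ be a solution and let $g$ be the gradient of the least-squares term at $\bar u$. In the denoising case, for example, $g=\bar u-z$. The main theorem of [12] (Theorem 1 there) treats $\Omega=(a,b)$. It states that $\bar u'=0$ almost everywhere, under a condition on $z$ which forces $g\neq0$ almost everywhere.

Ring's proof obtains a multiplier in the dual of the space of measures, replaces it by a Sobolev function, and differentiates this function on its level sets. The shortest alternative known to us comes from optimal control; see Hafemeyer, Mannel, Neitzel and Vexler [8, Th. 2.3 and Cor. 1] and, for general operators into a Hilbert space, Trautmann and Walter [14, Th. 4]. There the multiplier is the primitive $G$ of $g$. One tests the subgradient inequality with multiples of $\bar u$, with constants and with step functions, and integrates by parts against the measure $\bar u'$. This gives $|G|\le\alpha$ and $\int G\,d\bar u'=\alpha|\bar u'|(\Omega)$. One then deduces that $G$ is extremal on the support of $\bar u'$, and finally differentiates $G$ there.

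That argument also locates the singular part of $\bar u'$, which is more than the theorem asks for. We replace it by a single comparison. Freezing $\bar u$ at the value $\bar u(x)$ between $x$ and $x\pm h$ cannot increase its variation. It changes the linearized least-squares term by $\mp\frac12h^2g(x)\bar u'(x)+o(h^2)$. Neither change can be negative, so $g(x)\bar u'(x)=0$. The proof uses no subdifferential of the total variation, no optimality system and no integration by parts.

Comparison arguments are familiar in this subject. For denoising, Cristoferi [6] flattens the solution on intervals where the datum is constant, and Lussardi, Morandotti and Stra [10] use truncations and rearrangements. Closest in spirit is the study of jump sets by Valkonen [15] and by Chambolle and Łasica [5], who compare a minimizer with convex combinations of itself and its deformations by changes of variable. Our competitor is a degenerate deformation of this kind, applied at a point of differentiability. We have not seen it used to prove Ring's theorem.

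Section 2 recalls textbook facts, and Section 3 states the problem and a first-order inequality. Ring's theorem is proved in Section 4. Section 5 is a supplement on the anisotropic problem in the plane. It contains a short proof of [12, Th. 2] and an unconditional proof of the statement which [12, Rem. 7] derives from a conjecture.

## 2. The space $BV(\Omega)$

Let $\Omega\subset\mathbb R^n$ be bounded and open. The space $BV(\Omega)$ consists of the functions $u\in L^1(\Omega)$ whose distributional derivatives $\partial_iu$ are finite measures. As in [12], we put

$$|\nabla u|(\Omega)=\sum_{i=1}^n|\partial_iu|(\Omega).$$

We write $\mu_a$ for the density of the absolutely continuous part of a measure $\mu$.

The pointwise variation of a function $f:(a,b)\to\mathbb R$ is

$$V(f)=\sup\Big\{\sum_{j=1}^k|f(t_j)-f(t_{j-1})| \;:\; a<t_0\le\dots\le t_k<b\Big\}. \tag{2.1}$$

We use two classical facts; see [3, Th. 3.27, Th. 3.28 and Cor. 2.23].

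**(A) Pointwise variation.** If $V(f)<\infty$, then $f\in BV(a,b)$ and $|f'|(a,b)\le V(f)$. Every element of $BV(a,b)$ has a right-continuous representative, and for this representative equality holds.

**(B) Lebesgue's differentiation theorem.** The right-continuous representative of $u\in BV(a,b)$ is differentiable at almost every $x$, with derivative $(u')_a(x)$. If $g\in L^1(\Omega)$, then almost every $x$ is a Lebesgue point of $g$, that is, $\int_{|y-x|<h}|g(y)-g(x)|\,dy=o(h^n)$.

## 3. Problem formulation and a first-order inequality

Let $1\le p<\infty$ and $\alpha>0$. Let $Y$ be a real Banach space with strictly convex dual, let $K:L^p(\Omega)\to Y$ be bounded and linear, and let $z\in Y$. Throughout, $\bar u$ is any solution of

$$\text{minimize }\ \tfrac12\|Ku-z\|_Y^2+\alpha|\nabla u|(\Omega)\ \text{ over } u\in BV(\Omega)\cap L^p(\Omega). \tag{P}$$

This includes the setting of [12], where $BV(\Omega)\subset L^p(\Omega)$. The further assumptions made there for existence and uniqueness play no role here.

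The duality map $J:Y\to Y^*$ is the subdifferential of $\frac12\|\cdot\|_Y^2$. It is single-valued because $Y^*$ is strictly convex. A continuous convex function with a unique subgradient is Gâteaux differentiable [7, Ch. I, Prop. 5.3]. Hence the least-squares term has at $\bar u$ the Gâteaux derivative

$$g=K^*J(K\bar u-z)\in L^p(\Omega)^*\subset L^1(\Omega).$$

For a Hilbert space $Y$, this is just the expansion of a square. The next observation is standard.

**Lemma 1.** *If $v\in BV(\Omega)\cap L^p(\Omega)$ and $|\nabla v|(\Omega)\le|\nabla\bar u|(\Omega)$, then*

$$\int_\Omega g\,(v-\bar u)\,dx\ge0. \tag{3.1}$$

*Proof.* For $0<t<1$, the variation of $\bar u+t(v-\bar u)$ is at most that of $\bar u$, by convexity. By minimality, its least-squares term is therefore at least that of $\bar u$. Differentiate this term at $t=0$. $\square$

## 4. The one-dimensional case

The second assertion below is Theorem 1 of [12].

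**Theorem 1.** *Let $\Omega=(a,b)$ and let $\bar u$ solve (P) under the assumptions of Section 3. Then*

$$g\,(\bar u')_a=0\quad\text{almost everywhere.} \tag{4.1}$$

*In particular, assume the following condition on the data:*

**(H)** *No $u\in BV(\Omega)\cap L^p(\Omega)$ satisfies $K^*J(Ku-z)=0$ on a set of positive measure.*

*Then $(\bar u')_a=0$. Thus the measure $\bar u'$ is singular, and $\bar u$ has derivative zero almost everywhere.*

*Proof.* Take $\bar u$ right-continuous. By (B), almost every $x$ is a Lebesgue point of $g$ at which $\bar u$ has the derivative $d=(\bar u')_a(x)$. Fix such a point. For small $h>0$, let $I$ be either $[x,x+h]$ or $[x-h,x]$, and put

$$v(t)=\begin{cases}\bar u(x),& t\in I,\\ \bar u(t),& t\notin I.\end{cases}$$

Every sum in (2.1) for $v$ is also such a sum for $\bar u$: move the nodes lying in $I$ to $x$. Hence $V(v)\le V(\bar u)$, and by (A) Lemma 1 applies.

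We have $\bar u(t)-\bar u(x)=d\,(t-x)+o(h)$ uniformly on $I$, and $\int_I|g-g(x)|\,dt=o(h)$. Therefore (3.1) gives

$$0\ \ge\ \int_I g(t)\,\big(\bar u(t)-\bar u(x)\big)\,dt\ =\ \pm\tfrac12\,g(x)\,d\,h^2+o(h^2),$$

with the plus sign for $I=[x,x+h]$ and the minus sign for $I=[x-h,x]$. Dividing by $h^2$ and letting $h\to0$ yields $g(x)\,d=0$. This is (4.1).

Under (H) we have $g\ne0$ almost everywhere, and so $(\bar u')_a=0$. $\square$

**Remark 1.** For denoising, with $Y=L^2(a,b)$, $p=2$ and $K=\mathrm{id}$, identity (4.1) reads $(\bar u-z)(\bar u')_a=0$. The denoising and deblurring results [12, Props. 4 and 5] are obtained by checking (H), so they follow as before.

**Remark 2.** The competitor $v$ takes only values of $\bar u$. The same proof therefore works if constant bounds $c_1\le u\le c_2$ are added to (P). It also works if the penalty is replaced by a constraint $|u'|(a,b)\le M$.

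## 5. The two-dimensional case

Ring's second theorem concerns open sets. It also needs no multiplier, and the proof is the same in every dimension.

**Proposition 1.** *Let $\bar u$ solve (P) under the assumptions of Section 3. Suppose that each $(\partial_i\bar u)_a$ has a constant sign $\sigma_i\in\{-1,1\}$ almost everywhere on a nonempty open set $U\subset\Omega$. Then $g=0$ almost everywhere on $U$. Consequently, no such $U$ exists if the equation $K^*J(Ku-z)=0$ has no solution $u\in BV(\Omega)\cap L^p(\Omega)$ on any nonempty open set.*

*Proof.* Let $\varphi\in C_c^\infty(U)$. Adding $t\varphi$ to $\bar u$ does not change the singular parts of its derivatives. By dominated convergence,

$$\frac{d}{dt}\Big|_{t=0}|\nabla(\bar u+t\varphi)|(\Omega)=\sum_i\sigma_i\int_U\partial_i\varphi\,dx=0.$$

Minimality now gives $\int g\varphi\,dx=0$ for every such $\varphi$. $\square$

To pass from open sets to measurable sets in the plane, we flatten $\bar u$ near one corner of a small rectangle. We need two more standard facts.

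**(C) Slicing** [3, Th. 3.103]. For $u\in L^1(\Omega)$, the variation $|\partial_iu|(\Omega)$ is the integral of the one-dimensional distributional variations of $u$ over the lines parallel to the $i$-th axis. Both sides may be infinite.

**(D) Differentiability** [3, Th. 3.83 and differentiation of measures]. Let $n=2$, $u\in BV(\Omega)$ and $Q_r=(-r,r)^2$. For almost every $x$, the remainder $e(y)=u(x+y)-u(x)-(\nabla u)_a(x)\cdot y$ satisfies

$$\int_{Q_r}|e|\,dy=o(r^3),\qquad |\nabla e|(Q_r)=o(r^2).$$

For $\delta>0$ put $T_\delta(s)=\min\{(\delta-s)^+,\delta\}$.

**Lemma 2.** *Let $f$ have finite pointwise variation on an open interval containing $[0,t]$, where $t>0$ and $f(t)\ge\delta$. Then $w=f+\chi_{(0,t)}T_\delta(f)$ satisfies $V(w)\le V(f)$.*

*Proof.* Since $w=f$ outside $(0,t)$, it suffices to compare the sums $\Sigma$ of absolute increments along a partition $0=t_0<\dots<t_k=t$. The functions $s+T_\delta(s)$ and $-T_\delta(s)$ are nondecreasing and add up to $s$. Moreover $T_\delta(f(t))=0$. Hence

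$$\Sigma(f)=\Sigma\big(f+T_\delta(f)\big)+\Sigma\big(T_\delta(f)\big)\ \ge\ \Sigma\big(f+T_\delta(f)\big)+T_\delta(f(0))\ \ge\ \Sigma(w).$$

The last step holds because, on $[0,t]$, the functions $w$ and $f+T_\delta(f)$ differ only at $0$, and there by $T_\delta(f(0))$. $\square$

**Theorem 2.** *Let $\Omega\subset\mathbb R^2$ be bounded and open. Let $\bar u$ solve (P), with the anisotropic variation of Section 2 and under the assumptions of Section 3. Then*

$$g\,(\partial_1\bar u)_a\,(\partial_2\bar u)_a=0\quad\text{almost everywhere.}$$

*In particular, under (H), at almost every point $(\partial_1\bar u)_a=0$ or $(\partial_2\bar u)_a=0$.*

*Proof.* Let $x$ be a Lebesgue point of $g$ at which (D) holds for $\bar u$ and both components of $\xi=(\nabla\bar u)_a(x)$ are nonzero. We must show that $g(x)=0$.

Minimality will enter only through the property stated in Lemma 1. This property is preserved when $(\bar u,g)$ is replaced by $(-\bar u,-g)$, so it suffices to prove $g(x)\ge0$. It is also preserved by translations, by reflections of the axes, and by adding a constant to $\bar u$. We may thus assume $x=0$, $\bar u(0)=0$ and $\xi_1,\xi_2>0$. For small $r>0$ put $\delta=\frac r2\min\{\xi_1,\xi_2\}$.

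We first choose the rectangle. For almost every $t\in(r,2r)$,

$$\operatorname*{ess\,sup}_{0<s<2r}|e(t,s)|\le\frac1{2r}\int_0^{2r}|e(t,s)|\,ds+|e(t,\cdot)'|(0,2r).$$

By (C) and (D), the integral of the right side over $t\in(r,2r)$ is $o(r^2)$. For small $r$, the right side is therefore at most $\delta$ for all $t$ in a set of positive measure. For these $t$,

$$\bar u(t,s)\ge\xi_1r-\delta\ge\delta\quad\text{for almost every }s\in(0,2r).$$

By Fubini's theorem we can choose such a $t=t_1$ with one further property: for almost every $s\in(0,2r)$, the number $\bar u(t_1,s)$ is the value at $t_1$ of the right-continuous representative of $\bar u(\cdot,s)$. Choose $t_2\in(r,2r)$ in the same way, with the variables exchanged. Put

$$R=(0,t_1)\times(0,t_2),\qquad v=\bar u+\chi_R\,T_\delta(\bar u).$$

Lemma 2 applies on almost every horizontal and vertical line meeting $R$. By (A) and (C), $|\nabla v|(\Omega)\le|\nabla\bar u|(\Omega)$. Lemma 1 now gives

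$$0\le\int_R g\,T_\delta(\bar u)\,dy=g(0)\int_R T_\delta(\xi\cdot y)\,dy+o(r^3)=g(0)\,\frac{\delta^3}{6\xi_1\xi_2}+o(r^3).$$

For the first equality, note that $T_\delta$ is $1$-Lipschitz and bounded by $\delta$. The error is thus at most

$$\delta\int_R|g-g(0)|\,dy+|g(0)|\int_R|e|\,dy=o(r^3).$$

The second equality holds because $R$ contains the triangle $\{y_1,y_2>0,\ \xi\cdot y<\delta\}$. Dividing by $r^3$ and letting $r\to0$ gives $g(0)\ge0$. $\square$

**Remark 3.** In [12, Rem. 7] the last assertion of Theorem 2 is deduced from Conjecture 1 of that paper. The conjecture says that a bounded field with divergence in $L^q$, $1<q<\infty$, has zero divergence almost everywhere on any set where it is constant. This locality property is known to fail; see the introduction of [2].

For a planar example, Alberti's Lusin-type theorem [1] provides $\psi\in C^1(\Omega)$ with bounded gradient such that $\nabla\psi=(0,x_1)$ on a set of positive measure. The field $(x_1-\partial_2\psi,\ \partial_1\psi)$ vanishes on that set and has divergence $1$. Theorem 2 shows that the consequence Ring drew from the conjecture is nevertheless true.
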